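\documentclass{article}

\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\model}{\hat{\varphi}}
\newcommand{\tot}{\textnormal{\textsc{Pop}}}
\newcommand{\htot}{\widehat{\tot}}
\newcommand{\htotipw}{\htot_{\textnormal{\textsc{ipw}}}}
\newcommand{\htotdr}{\htot_{\textnormal{\textsc{dr}}}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Sharp Bias Bounds for Pareto Sampling\\ and Entropy-Regularized Population Estimation}
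\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy and KL Sampling let an agent collect reward while estimating a population total. To select $K$ out of $N$ observations they use Pareto sampling, whose inclusion probabilities $\pi_i$ only approximate the targets $p_i$. The existing guarantee is a relative error of $O(\log K/\sqrt K)$, which allows a bias of order $N\log K/\sqrt K$ in the total. We prove that for every population, budget and set of targets,
\[
|\pi_i-p_i|\le \frac{2p_i(1-p_i)}{d^2},\qquad d=\sum_j p_j(1-p_j).
\]
We also find the leading term of the error, and show that the best constant as $d\to\infty$ is $1/(3\sqrt3)$. For Entropy Sampling with a fixed regularization parameter and targets at most $1/2$, the bias of the estimated total is $O(1/N)$ whatever the budget. This order is attained, and a linear-time correction lowers it to $O(1/N^2)$.
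\end{abstract}

\section{Introduction}

An agency that audits a population often has two goals. It wants to select the cases with the highest reward, and it needs a reliable estimate of the total reward in the population. Chugg, Henderson, Goldin and Ho~\cite{chugg} balance these goals by adding an entropy or KL term to the expected reward. This yields a target inclusion probability for each of the $N$ observations. A batch of size $K$ is then drawn by Pareto sampling~\cite{rosen97}, and the total $\tot$ is estimated by inverse propensity weighting (IPW).

Pareto sampling is fast and spends the budget exactly, but it misses its targets slightly, so the estimate is biased. The main guarantee for the whole procedure is Proposition~4 of~\cite{chugg}. It states that for $m$ independent repetitions, with probability at least $1-\delta$,
\begin{equation}
\label{eq:old}
\bigg|\frac1m\sum_{k=1}^m\htotipw^k-\tot\bigg|
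<\Gamma\sqrt{\frac{\log(2/\delta)}{2m}}+O\bigg(\frac{\log K}{\sqrt K}\bigg)\tot,
\end{equation}
where $\Gamma$ is $K$ divided by the smallest target. The second term comes from a theorem of Ros\'en~\cite{rosen00}, and repetition does not reduce it. Chugg et al.\ observe far smaller errors in their experiments, and they identify Ros\'en's rate as the obstacle to a better bound.

We determine the true size of this error. If, for example, all targets are at most $1/2$ and $G$ is the ratio of the largest to the smallest, our results replace \eqref{eq:old} with
\begin{equation}
\label{eq:new}
\bigg|\frac1m\sum_{k=1}^m\htotipw^k-\tot\bigg|
\le\Gamma\sqrt{\frac{\log(2/\delta)}{2mK}}+\min\bigg\{\frac{4\,\tot}{K^2},\ \frac{8G(G-1)}{N}\bigg\}.
\end{equation}

The paper makes three contributions. (i) We bound the error in the inclusion probabilities of Pareto sampling at the optimal order, with an explicit constant and no regularity conditions. (ii) We derive the leading term of the error with a uniform remainder, which gives the optimal asymptotic constant and a more accurate sampler. (iii) We deduce bias, variance and concentration bounds for Entropy and KL Sampling, together with a matching lower bound on the bias.

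\subsection{Related Work}

Pareto sampling was introduced by Ros\'en~\cite{rosen97}. His asymptotic rate $O(\log K/\sqrt K)$~\cite{rosen00} is the best proved general bound on its inclusion probabilities that we know of. Aires and Ros\'en~\cite{aires} study the error and the resulting bias numerically.

The nearest predecessor of our analysis is Bondesson, Traat and Lundqvist~\cite{btl}. They compare the probability function of Pareto sampling with that of Sampford's exact design~\cite{sampford}, and use Laplace approximations to show that the two are asymptotically identical; see also~\cite{lundqvist}. They also propose an adjustment of size $d^{-2}$ to the ranking variables. The comparison with Sampford's design is therefore their idea, and their calculations anticipate the order $d^{-2}$. What we add is an inequality valid for all targets, and the general leading term with a proved remainder. The inequality uses exact identities in place of Laplace approximations.

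Conditional Poisson sampling run with the targets as its parameters has a relative error of order $1/d$. It was analyzed by H\'ajek~\cite{hajek}, and non-asymptotic bounds appear in~\cite{bc,rs}. Exact inclusion probabilities can be had with more computation, either by calibrating those parameters, as done recently for active inference~\cite{so}, or by passing Pareto samples through a rejection step~\cite{btl}. Our concern is the plain Pareto sampler used in~\cite{chugg}.

Exponential inequalities for fixed-size designs are developed in~\cite{bc,cg,fh}. Br\"and\'en and Jonasson~\cite{bj} proved that Pareto sampling is strongly Rayleigh. The gain of $\sqrt K$ in the first term of \eqref{eq:new} follows from their theorem by a standard argument. The new mathematics in this paper concerns the second term.

\section{Problem Setting}

\subsection{Optimize-and-estimate structured bandits}

We work in the setting of Henderson et al.~\cite{henderson}. In each period the agent sees $N$ observations, which we label $1,\dots,N$. Observation $i$ has a hidden reward $r_i\in[0,1]$ and a model prediction $\model_i\in[0,1]$. The agent selects a set $S$ of $K$ observations and receives their rewards. As in Section~4 of~\cite{chugg}, we fix a period and condition on the history and the rewards, so that only $S$ is random. The quantity to be estimated is $\tot=\sum_i r_i$.

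\subsection{Strategies for Population Estimation}

Let $p_i$ be the target inclusion probability of observation $i$, written $\hat\pi$ in~\cite{chugg}, and let $\pi_i=\Pr(i\in S)$ be the true one. The IPW and doubly-robust (DR) estimators are
\[
\htotipw=\sum_{i\in S}\frac{r_i}{p_i},\qquad
\htotdr=\sum_{i=1}^N\model_i+\sum_{i\in S}\frac{r_i-\model_i}{p_i}.
\]
To treat them together, set $\theta_i=r_i$ and $L=1$ for IPW, and $\theta_i=r_i-\model_i$ and $L=2$ for DR. For either estimator,
\begin{equation}
\label{eq:error}
\htot-\tot=\sum_i y_i(\ind_{i\in S}-p_i),\qquad y_i=\theta_i/p_i,
\end{equation}
and the $y_i$ lie in an interval of length $L/\pmin$.

An observation with target one is always selected and contributes no error. We delete such observations and reduce $K$ accordingly. The following is then our only assumption on the targets, and it is in force throughout.

\begin{assumption}
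\label{as:targets}
The targets satisfy $0<p_i<1$, and $\sum_i p_i=K$ is an integer.
\end{assumption}

\section{Methods}

\subsection{Entropy and KL Sampling}

For a parameter $\beta>0$, Entropy Sampling takes $p_i\propto e^{\model_i/\beta}$ and KL Sampling takes $p_i\propto\model_ie^{\model_i/\beta}$. Our results hold for arbitrary targets, and we specialize them through
\[
\Gamma=K/\pmin,\qquad G=\pmax/\pmin.
\]
For both methods, $\Gamma$ equals the quantity $\Gamma^{\mathcal A}(\model)$ of~\cite{chugg}. For Entropy Sampling, $G\le e^{1/\beta}$.

\subsection{The Accuracy of Pareto Sampling}

Write $q_i=1-p_i$. Pareto sampling draws independent uniform variables $U_i$ on $(0,1)$ and selects the $K$ observations with the smallest values of
\[
V_i=\frac{U_i\,q_i}{(1-U_i)\,p_i}.
\]
Its accuracy is governed by
\[
v_i=p_iq_i,\qquad d=\sum_i v_i,\qquad \Delta=\pmax-\pmin,\qquad
\mu=\min\{1,4\pmax\},\qquad \tau=\frac{\mu}{d}.
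\]
Note that $\Delta\le\pmax\le\mu\le1$ and $v_i\le\mu/4$. The number $d$ acts as the effective budget and satisfies $(1-\pmax)K\le d\le K$. A general bound cannot depend on $K$ alone, because appending observations with target one raises $K$ and changes no error. Since $\pmin\le K/N$,
\begin{equation}
\label{eq:half}
\pmax\le1/2\quad\Longrightarrow\quad d\ge K/2\quad\text{and}\quad\tau\le 8G/N.
\end{equation}

The next proposition is our central result. All proofs are in the Appendix.

\begin{proposition}[Inclusion Bound for Pareto Sampling]
\label{prop:incl}
For every $i$,
\[
|\pi_i-p_i|\le\varepsilon\,v_i,\qquad\text{where}\quad
\varepsilon=2\Delta\min\Big\{1,\frac{\mu}{d^2}\Big\}.
\]
Moreover, the total variation distance between Pareto sampling and Sampford sampling with the same targets is at most $\Delta\mu/(2d^{3/2})$.
\end{proposition}

In particular, $\max_i|\pi_i/p_i-1|\le 2\tau^2\le2/d^2$. When the targets stay away from one this is $O(K^{-2})$, however small some of them are. If $G$ is also bounded it is $O(N^{-2})$, even for $K=1$.

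To describe the error more precisely, let $\avg{a}=\sum_j v_ja_j/d$ for a vector $a$, with products of vectors taken coordinatewise. Define
\begin{equation}
\label{eq:c}
u_i=p_i-\avg p,\qquad c_i=\big(v_i+\avg{u^2}\big)u_i-\avg{vu}.
\end{equation}
Since $\avg u=0$, $|u_i|\le\Delta$ and $\avg{u^2}\le\Delta^2/4$, we have
\begin{equation}
\label{eq:cfacts}
\sum_i v_ic_i=0,\qquad |c_i|\le\Delta\mu.
\end{equation}

\begin{proposition}[Leading Term and Optimal Constant]
\label{prop:exp}
There is an absolute constant $C$ such that, for every $i$,
\begin{equation}
\label{eq:exp}
\Big|\pi_i-p_i-\frac{v_ic_i}{d^2}\Big|\le C\,v_i\,\frac{\Delta\mu^2}{d^3}.
\end{equation}
Moreover, with the supremum taken over all $N$, $K$ and targets,
\begin{equation}
\label{eq:const}
\lim_{D\to\infty}\ \sup_{d\ge D}\ \max_i\ \frac{d^2\,|\pi_i-p_i|}{v_i}=\frac{1}{3\sqrt3}.
\end{equation}
\end{proposition}

Thus the power $d^{-2}$ in Proposition~\ref{prop:incl} cannot be improved.

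\subsection{Correcting the Targets}

The leading term can be computed in $O(N)$ operations and subtracted in advance. \emph{Corrected Pareto sampling} runs Pareto sampling with the targets
\[
p_i^*=p_i-v_ic_i/d^2,
\]
while the estimators keep the weights $1/p_i$.

\begin{proposition}[Inclusion Bound for Corrected Pareto Sampling]
\label{prop:corr}
If $\tau\le1/2$, then $p^*$ satisfies Assumption~\ref{as:targets} with the same $K$. The resulting inclusion probabilities obey $|\pi_i^*-p_i|\le C'v_i\tau^3$ for an absolute constant $C'$.
\end{proposition}

For comparison, the adjustment in~\cite{btl} multiplies $V_i$ by $\exp(v_i(p_i-1/2)/d^2)$. Up to a common factor, it has the same first-order effect as ours when $\avg p=1/2$ and $\avg{u^2}$ is negligible. Equation~\eqref{eq:c} supplies the terms needed for general targets.

\section{Bias and Variance Bounds}

We now return to the estimators, with $S$ drawn by Pareto sampling.

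\begin{proposition}[Bias of Estimators]
\label{prop:bias}
For both IPW and DR,
\[
|\E[\htot]-\tot|\le B:=\min\Big\{\varepsilon\sum_i|\theta_i|,\ \ L(G-1)\min\{1,\tau\}\Big\}.
\]
In particular, if $\pmax\le1/2$ then IPW has $B\le\min\{4\,\tot/K^2,\ 8G(G-1)/N\}$.
\end{proposition}

For Entropy Sampling, the IPW bias therefore never exceeds $e^{1/\beta}-1$, regardless of $N$ and $K$. With $\beta$ fixed and targets at most $1/2$, it tends to zero like $1/N$, although the total itself may grow like $N$. A model that makes just two distinct predictions already attains this rate.

\begin{proposition}[Lower Bound on the Bias]
\label{prop:lower}
Fix $G>1$ and let $N$ be even. Suppose that half of the observations have target $\pmin$ and reward $1$, and the rest have target $G\pmin\le1/2$ and reward $0$. Then, uniformly in $K$,
\[
|\E[\htotipw]-\tot|\ge\frac{G-1}{4(G+1)^2N}-O\Big(\frac{G^3}{N^2}\Big).
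\]
\end{proposition}

It remains to account for the random fluctuations. Put $C_1=d/\pmin^2$. For Entropy and KL Sampling this equals the constant $C_1^{\textsc{Ent}}$ or $C_1^{\textsc{KL}}$ of~\cite{chugg}.

\begin{proposition}[Variance and Hoeffding Bounds]
\label{prop:hoeff}
For both IPW and DR,
\[
\Var(\htot)\le L^2\min\Big\{\frac{\Gamma^2}{4K},\ \frac{1+\varepsilon}{2}\,C_1\Big\}.
\]
If $\htot^1,\dots,\htot^m$ come from independent samples and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\begin{equation}
\label{eq:hoeff}
\bigg|\frac1m\sum_{k=1}^m\htot^k-\tot\bigg|\le L\,\Gamma\sqrt{\frac{\log(2/\delta)}{2mK}}+B.
\end{equation}
For corrected Pareto sampling with $\tau\le1/2$, \eqref{eq:hoeff} holds with $C'\tau^3\sum_i|\theta_i|$ in place of $B$.
\end{proposition}

Equation~\eqref{eq:new} is a special case. By \eqref{eq:half}, the corrected bias term is $O(G^3/N^2)$ when $\pmax\le1/2$. Unlike \eqref{eq:old}, whose first term is of order at least $N$ when $m=1$, the bound can be informative for a single sample.

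Propositions~2 and~3 of~\cite{chugg} bound the IPW and DR variances by $C_1$ and $2C_1$ when the targets are met exactly. Proposition~\ref{prop:hoeff} applies to the sampler that is actually run. Since $\Gamma^2/(4K)\le C_1/(4(1-\pmax))$, it also gains factors approaching four and two when the targets are small. The constant $1/4$ is optimal: with equal targets and rewards split evenly between $0$ and $1$, the IPW variance is $\frac{\Gamma^2}{4K}\cdot\frac{N-K}{N-1}$.

\section{Examples}

Because Proposition~\ref{prop:incl} is explicit, it can be evaluated before any sample is drawn.

\paragraph{A budget of 20 already gives an error below one percent.}
Figure~1 of~\cite{chugg} simulates Pareto sampling with $K=20$ and targets proportional to $e^{3x}$ for $x\in\{0,0.01,\dots,1\}$. Summing geometric series gives $\Delta<0.6$ and $d>13.3$. Every inclusion probability therefore has relative error below $0.007$, whereas $\log K/\sqrt K\approx0.67$.

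\paragraph{At a budget of 1000 the bias is negligible.}
The main experiments of~\cite{chugg} use $K=1000$, for which $\log K/\sqrt K\approx0.22$. At this budget, whenever $\pmax\le1/2$, the IPW bias is at most $4\cdot10^{-6}\,\tot$.

\section{Conclusion}

The worst-case relative error of Pareto sampling is of order $d^{-2}$, and its leading term is a simple function of the targets. For Entropy Sampling with fixed $\beta$ and targets at most $1/2$, this reduces the bound on the bias from $O(N\log K/\sqrt K)$ to the optimal $O(1/N)$. The best constant valid for all $d$ lies between $1/(3\sqrt3)$ and $2$, and we have not determined it.

\appendix

\section{Details on Inclusion Probabilities}

Both Sampford sampling and Pareto sampling have affine densities with respect to conditional Poisson sampling. This section derives the two densities and the estimates needed to compare them. For a vector $a$, write $\osc(a)=\max_ja_j-\min_ja_j$.

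\subsection{Conditional Poisson and Sampford sampling}

Under $\Pr_0$, let $I_1,\dots,I_N$ be independent Bernoulli variables with means $p_j$. Let $\Pr_K$ be their law conditional on $\sum_jI_j=K$. Put
\[
\rho_i=\E_K[I_i],\qquad w_i=\rho_i(1-\rho_i)>0,\qquad \kappa_{ij}=-\Cov_K(I_i,I_j)\quad(i\ne j).
\]
It is classical that $\kappa_{ij}\ge0$. This is Newton's inequality $e_{K-1}^2\ge e_Ke_{K-2}$ for the elementary symmetric polynomials of the odds $p_l/q_l$, $l\ne i,j$. Since the sample size is fixed, $\sum_{j\ne i}\kappa_{ij}=w_i$. Hence, for any vector $a$,
\begin{align}
\Cov_K\Big(I_i,\sum_ja_jI_j\Big)&=\sum_{j\ne i}\kappa_{ij}(a_i-a_j),\label{eq:cov}\\
\Var_K\Big(\sum_ja_jI_j\Big)&=\frac12\sum_{i}\sum_{j\ne i}\kappa_{ij}(a_i-a_j)^2\le\frac{\osc(a)^2}{2}\sum_jw_j.\label{eq:var}
\end{align}

Define
\[
H=\sum_jp_j(1-I_j),\qquad h=\E_K[H].
\]
Under $\Pr_K$ we also have $H=\sum_jq_jI_j$. Sampford sampling is the design with density $H/h$ with respect to $\Pr_K$. Part (a) below is Sampford's theorem~\cite{sampford}, whose short proof we include.

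\begin{lemma}
\label{lem:cp}
For all $i$ and $j$:
\begin{enumerate}
\item[(a)] $\E_K[I_iH]=p_ih$;
\item[(b)] $\sum_lw_l\le h$, $\ h\ge d/2$, and $0\le d-h\le\Delta^2/2$;
\item[(c)] $w_i/h\le 2v_i/\max\{1,d\}$;
\item[(d)] $\rho_i\le\mu$ and $(\rho_i-\rho_j)(p_i-p_j)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j\ne i$, exchanging $i$ and $j$ in a sample gives
\begin{equation}
\label{eq:swap}
q_ip_j\,\Pr_K(I_i=1,I_j=0)=p_iq_j\,\Pr_K(I_i=0,I_j=1).
\end{equation}
Summing over $j\ne i$ yields $q_i\E_K[I_iH]=p_i\E_K[(1-I_i)H]$, which is (a).

(b) By (a) and \eqref{eq:cov},
\begin{equation}
\label{eq:rho}
h(\rho_i-p_i)=-\Cov_K(I_i,H)=\Cov_K\Big(I_i,\sum_jp_jI_j\Big)=w_i(p_i-p_i'),
\end{equation}
where $p_i'=\sum_{j\ne i}\kappa_{ij}p_j/w_i\in[0,1]$. Therefore $d-h=\sum_ip_i(\rho_i-p_i)=\Var_K(\sum_jp_jI_j)/h$, and \eqref{eq:var} gives
\begin{equation}
\label{eq:dh}
0\le d-h\le\frac{\Delta^2}{2h}\sum_jw_j.
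\end{equation}
Since $\sum_j(\rho_j-p_j)=0$, we also have
\[
h-\sum_jw_j=\sum_j\rho_j(\rho_j-p_j)=(d-h)+\sum_j(\rho_j-p_j)^2.
\]
Thus $0\le\sum_jw_j\le2h-d\le h$. Together with \eqref{eq:dh}, this proves (b).

(c) We have $H\ge q_i$ when $I_i=1$, and $H\ge p_i$ when $I_i=0$. By (a), it follows that $p_ih\ge q_i\rho_i$ and $q_ih\ge p_i(1-\rho_i)$. Multiply the first inequality by $q_i(1-\rho_i)$ and the second by $p_i\rho_i$, and add:
\[
v_ih\ge(p_i^2+q_i^2)w_i\ge w_i/2.
\]
This proves (c) for $d\le1$.

Now let $d\ge1$ and put $s=h-d/2\ge0$. From \eqref{eq:dh} and $\sum_jw_j\le2h-d$ we get $2h(d-h)\le2h-d$. Equivalently $s^2+s\ge d^2/4$, which forces $s\ge1/8$. Next,
\[
v_i-w_i=(\rho_i-p_i)(\rho_i+p_i-1)\ge(\rho_i-p_i)(2p_i-1).
\]
Using \eqref{eq:rho}, we conclude that
\[
\frac{hv_i}{w_i}\ge h+(p_i-p_i')(2p_i-1)\ge h-\frac18\ge\frac d2.
\]
For the middle inequality it suffices, by linearity, to check $p_i'=0$ and $p_i'=1$.

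(d) By \eqref{eq:rho} and (c), $\rho_i-p_i\le2v_i$. Hence $\rho_i\le\min\{1,3p_i\}\le\mu$. For $i\ne j$, the difference $\rho_i-\rho_j$ is the difference of the two probabilities in \eqref{eq:swap}, so it has the sign of $p_iq_j-q_ip_j=p_i-p_j$.
\end{proof}

\subsection{Pareto sampling}

The distribution function of $\log V_j$ is
\[
p_j(t)=\frac{p_je^t}{q_j+p_je^t},\qquad t\in\mathbb R,
\]
and its density is $p_j(t)(1-p_j(t))$. Set
\[
\psi(t)=\sum_j\log(q_j+p_je^t)-Kt,\qquad
f_j(t)=\frac{p_j(t)-p_j}{v_j}=\frac{e^t-1}{1+p_j(e^t-1)}.
\]
Each $f_j$ is bounded and increasing, and has the sign of $t$. Direct calculation gives
\begin{equation}
\label{eq:f}
\psi'=\sum_jv_jf_j,\qquad f_i-f_j=(p_j-p_i)f_if_j,\qquad f_j'=1+(q_j-p_j)f_j-v_jf_j^2.
\end{equation}
The limits of $\psi'$ at $-\infty$ and $+\infty$ are $-K<0$ and $N-K>0$, so $e^{-\psi}$ decays exponentially in both directions. Let $T$ have density proportional to $e^{-\psi}$. For bounded $\phi$ with bounded continuous derivative, integration by parts gives
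\begin{equation}
\label{eq:parts}
\E[\phi(T)\psi'(T)]=\E[\phi'(T)].
\end{equation}
Define
\[
b_j=\E[p_j(T)],\qquad \eta_j=b_j-p_j,\qquad
\tilde H=\sum_jb_j(1-I_j),\qquad \tilde h=\E_K[\tilde H].
\]
Taking $\phi=1$ in \eqref{eq:parts} shows that $\sum_j\eta_j=0$, that is, $\sum_jb_j=K$.

The following is a form of the known probability function of Pareto sampling; see~\cite{btl}.

\begin{lemma}
\label{lem:law}
Pareto sampling has density $\tilde H/\tilde h$ with respect to $\Pr_K$.
\end{lemma}

\begin{proof}
Let $|A|=K$. Decompose the event $S=A$ according to the index $j\notin A$ with the smallest $V_j$ and the value $t=\log V_j$. This gives
\begin{align*}
\Pr(S=A)&=\int\sum_{j\notin A}p_j(t)\prod_{l\in A}p_l(t)\prod_{l\notin A}(1-p_l(t))\,dt\\
&=\prod_{l\in A}p_l\prod_{l\notin A}q_l\int\sum_{j\notin A}p_j(t)e^{-\psi(t)}\,dt.
\end{align*}
As a function of $A$, this is proportional to $\Pr_K(I=\ind_A)\sum_{j\notin A}b_j$.
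\end{proof}

The next lemma shows that $\tilde H$ and $H$ have nearly the same coefficients and nearly the same mean.

\begin{lemma}
\label{lem:b}
Let $\alpha=1-h/\tilde h$. For all $i$ and $j$:
\begin{enumerate}
\item[(a)] $b_i\in[\pmin,\pmax]$ and $(b_i-b_j)(p_i-p_j)\ge0$;
\item[(b)] $|\eta_i|\le\Delta\mu/(4d)$;
\item[(c)] $0\le\alpha<1$ and $\alpha\le\Delta\mu/(2d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_{ij}=v_iv_j\E[f_i(T)f_j(T)]$. These numbers are symmetric and nonnegative. By \eqref{eq:f} and $\E[\psi'(T)]=0$,
\begin{equation}
\label{eq:eta}
\sum_jW_{ij}(p_j-p_i)=v_i\sum_jv_j\E[f_i(T)-f_j(T)]=d\,\eta_i.
\end{equation}
By \eqref{eq:parts} with $\phi=v_if_i$, followed by Jensen's inequality,
\begin{equation}
\label{eq:rows}
\sum_jW_{ij}=\E[p_i(T)(1-p_i(T))]\le b_i(1-b_i).
\end{equation}

(a) For fixed $t$, $p_i(t)$ is an increasing function of $p_i$, so the $b_i$ are ordered like the $p_i$. By \eqref{eq:eta}, $\eta_i\le0$ when $p_i=\pmax$, and $\eta_i\ge0$ when $p_i=\pmin$. This proves (a).

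(b) By (a), $b_i(1-b_i)\le\min\{1/4,\pmax\}=\mu/4$. Now combine \eqref{eq:eta} and \eqref{eq:rows}.

(c) Using \eqref{eq:eta} and the symmetry of $W$,
\[
\tilde h-h=-\sum_i\eta_i\rho_i=\frac1{2d}\sum_{i,j}W_{ij}(p_i-p_j)(\rho_i-\rho_j).
\]
This is nonnegative by Lemma~\ref{lem:cp}(d), so $0\le\alpha<1$.

For $t\ne0$, the numbers $\lambda_j=v_jf_j(t)/\psi'(t)$ form a probability vector. The sum $\frac12\sum_{i,j}\lambda_i\lambda_j(p_i-p_j)(\rho_i-\rho_j)$ is the covariance of $p$ and $\rho$ under $\lambda$. Since $\osc(p)=\Delta$ and $\osc(\rho)\le\mu$, Cauchy--Schwarz bounds it by $\Delta\mu/4$. Multiplying by $\psi'(t)^2$ and averaging over $T$ gives
\[
\tilde h-h\le\frac{\Delta\mu}{4d}\,\E[\psi'(T)^2].
\]
Finally, by \eqref{eq:rows} and $\sum_jb_j=\sum_j\rho_j$,
\[
\E[\psi'(T)^2]=\sum_{i,j}W_{ij}\le\sum_jb_j(1-b_j)
\le\sum_j\big(b_j(1-\rho_j)+(1-b_j)\rho_j\big)=2\tilde h.
\]
Dividing by $\tilde h$ completes the proof.
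\end{proof}

\section{Omitted Proofs}

Throughout this section, the constants implicit in $O(\cdot)$ are absolute.

\subsection{Proof of Proposition~\ref{prop:incl}}

Set
\[
a_j=p_j-(1-\alpha)b_j=\alpha p_j-(1-\alpha)\eta_j.
\]
The difference between the Pareto and Sampford densities is $-h^{-1}\sum_ja_j(1-I_j)$. It has mean zero under $\Pr_K$, so
\begin{equation}
\label{eq:diff}
\frac{\tilde H}{\tilde h}-\frac Hh=\frac1h\sum_ja_j(I_j-\rho_j).
\end{equation}
By Lemma~\ref{lem:b}(a), if $p_i\ge p_j$ then both $p_i-p_j$ and $(1-\alpha)(b_i-b_j)$ lie in $[0,\Delta]$. The first expression for $a_j$ therefore gives $\osc(a)\le\Delta$. The second expression and Lemma~\ref{lem:b}(b,c) give $\osc(a)\le\alpha\Delta+2\max_j|\eta_j|\le\Delta\mu/d$. Hence
\[
\osc(a)\le\Delta\min\{1,\mu/d\}.
\]

Multiply \eqref{eq:diff} by $I_i$ and take expectations. By Lemmas~\ref{lem:law} and~\ref{lem:cp}(a), the left side becomes $\pi_i-p_i$. By \eqref{eq:cov} and Lemma~\ref{lem:cp}(c),
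\[
|\pi_i-p_i|=\frac1h\Big|\sum_{j\ne i}\kappa_{ij}(a_i-a_j)\Big|
\le\frac{w_i}{h}\osc(a)
\le2v_i\Delta\,\frac{\min\{1,\mu/d\}}{\max\{1,d\}}\le\varepsilon v_i.
\]

The total variation distance is half the mean absolute value of \eqref{eq:diff}. By Cauchy--Schwarz, \eqref{eq:var} and Lemma~\ref{lem:cp}(b), it is at most
\[
\frac1{2h}\sqrt{\frac{h\osc(a)^2}{2}}=\frac{\osc(a)}{2\sqrt{2h}}\le\frac{\Delta\mu}{2d^{3/2}}.
\]

\subsection{Proof of Proposition~\ref{prop:exp}}

If $\tau>1/8$, then Proposition~\ref{prop:incl} and \eqref{eq:cfacts} give \eqref{eq:exp} with $C=24$. In proving \eqref{eq:exp} we may therefore assume $\tau\le1/8$. Then
\[
\Delta\le\mu\le d/8,\qquad v_j\le d/32,\qquad d\ge3/4.
\]
For the last bound, either $\mu=1$ and $d\ge8$, or $\pmax<1/4$ and $d\ge3K/4$.

Let $\xi_j=(I_j-p_j)/v_j$. Under $\Pr_K$,
\begin{equation}
\label{eq:xi}
\sum_jv_j\xi_j=0,\qquad v_j\xi_j^2=1+(q_j-p_j)\xi_j.
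\end{equation}
For a list $J$ of at most four indices, define
\[
F_J=\E\Big[\prod_{j\in J}f_j(T)\Big],\qquad Q_J=\E_K\Big[\prod_{j\in J}\xi_j\Big].
\]
Indices may repeat in $F_J$, but they are always distinct in $Q_J$. The two families satisfy almost the same recurrences, and we write $M$ for either one. We first bound them crudely and then use the recurrences to sharpen the bounds.

\paragraph{Crude moment bounds.}
We claim that
\begin{equation}
\label{eq:crude}
M_J=O(d^{-|J|/2}).
\end{equation}

For $F$, fix $i$ and write $f=f_i$. By \eqref{eq:f}, $|f|\le|f_j|(1+\Delta|f|)$ for every $j$. All the $f_j$ have the same sign, so multiplying by $v_j$ and summing gives $d|f|\le|\psi'|(1+\Delta|f|)$. Also $0\le f'\le1+|f|$. For $k\in\{2,4\}$, apply \eqref{eq:parts} with $\phi=f^{k-1}(1+\Delta|f|)$. With all functions evaluated at $T$,
\begin{align*}
d\,\E[f^k]\le\E[\phi\psi']
&\le\E\big[\big((k-1)f^{k-2}+k\Delta|f|^{k-1}\big)(1+|f|)\big]\\
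&\le3\,\E[f^{k-2}]+7\,\E[|f|^{k-1}]+4\Delta\,\E[f^k].
\end{align*}
Now $4\Delta\le d/2$ and $7|f|^{k-1}\le\frac d4f^k+\frac{49}{d}f^{k-2}$. Thus
\[
\frac d4\,\E[f^k]\le\Big(3+\frac{49}d\Big)\E[f^{k-2}].
\]
This gives $\E[f^2]=O(d^{-1})$ and then $\E[f^4]=O(d^{-2})$. H\"older's inequality yields \eqref{eq:crude} for $F$.

For $Q$, note that $\E_0[\xi_jz^{I_j}]=z-1$. Fourier inversion gives, with $z=e^{\mathrm i\omega}$,
\begin{equation}
\label{eq:fourier}
Q_J\,\Pr_0\Big(\sum_jI_j=K\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}(z-1)^{|J|}\prod_{l\notin J}(q_l+p_lz)\,z^{-K}\,d\omega.
\end{equation}
Here $|z-1|\le|\omega|$, and
\[
|q_l+p_lz|=\big(1-4v_l\sin^2(\omega/2)\big)^{1/2}\le e^{-2v_l\omega^2/\pi^2}.
\]
Since $\sum_{l\notin J}v_l\ge d/2$, the integral is $O(d^{-(|J|+1)/2})$. By Darroch's theorem~\cite{darroch}, if a sum of independent Bernoulli variables has an integer mean, then that mean is a mode. Chebyshev's inequality places mass at least $3/4$ on at most $4\sqrt d+1$ integers. Hence $\Pr_0(\sum_jI_j=K)\ge3/(16\sqrt d+4)$, and \eqref{eq:crude} follows for $Q$.

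\paragraph{Recurrences.}
By \eqref{eq:f} for $F$, and by \eqref{eq:fourier} for $Q$,
\begin{equation}
\label{eq:exchange}
M_{J,i}-M_{J,j}=(p_j-p_i)M_{J,i,j}\qquad(|J|\le2).
\end{equation}
Both families satisfy $\sum_jv_jM_j=0$. Taking $J$ empty, multiplying by $v_j$ and summing gives
\begin{equation}
\label{eq:first}
d\,M_i=\sum_{j\ne i}v_j(p_j-p_i)M_{ij}.
\end{equation}
In particular, $M_i=O(\Delta/d)$.

Next apply \eqref{eq:parts} with $\phi=f_i$ and with $\phi=f_if_j$. Using \eqref{eq:f} and \eqref{eq:crude},
\begin{align*}
\sum_lv_lF_{il}&=1+(q_i-p_i)F_i-v_iF_{ii}=1+O(\tau),\\
\sum_lv_lF_{ijl}&=F_i+F_j+(q_i-p_i+q_j-p_j)F_{ij}-v_iF_{iij}-v_jF_{ijj}=O(1/d).
\end{align*}
Similarly, \eqref{eq:xi} gives
\begin{align*}
\sum_{l\ne i}v_lQ_{il}&=-1-(q_i-p_i)Q_i=-1+O(\tau),\\
\sum_{l\ne i,j}v_lQ_{ijl}&=-Q_i-Q_j-(q_i-p_i+q_j-p_j)Q_{ij}=O(1/d).
\end{align*}
In each of these four sums the weights $v_l$ add up to a number in $[d(1-\tau/2),d]$.

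A weighted average of $M_{ijl}$ over $l$ is therefore $O(d^{-2})$. By \eqref{eq:exchange} and \eqref{eq:crude}, changing $l$ changes $M_{ijl}$ by $O(\Delta d^{-2})$. It follows that every third moment satisfies
\[
M_{ijl}=O(d^{-2}).
\]
Inserting this into \eqref{eq:exchange} shows that changing $l$ changes $M_{il}$ by $O(\Delta d^{-2})=O(\tau/d)$. The two sums of second moments then give
\begin{equation}
\label{eq:second}
F_{ij}=\frac{1+O(\tau)}{d},\qquad Q_{ij}=-\frac{1+O(\tau)}{d}.
\end{equation}
Finally, \eqref{eq:first} and $\eta_i=v_iF_i$ give
\begin{equation}
\label{eq:firstsharp}
\eta_i=-\frac{v_i}{d}\big(u_i+O(\Delta\tau)\big),\qquad Q_i=\frac1d\big(u_i+O(\Delta\tau)\big).
\end{equation}

\paragraph{The expansion.}
By Lemmas~\ref{lem:law} and~\ref{lem:cp}(a),
\[
\tilde h(\pi_i-p_i)=\E_K[(I_i-p_i)\tilde H]=v_i\,\E_K[\xi_i(\tilde H-H)].
\]
Since $\sum_j\eta_j=0$, we have $\tilde H-H=-\sum_j\eta_j(u_j+v_j\xi_j)$. With \eqref{eq:xi}, this gives the exact formula
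\[
\frac{\tilde h}{v_i}(\pi_i-p_i)
=-Q_i\sum_j\eta_ju_j\;-\;\eta_i\big(1+(q_i-p_i)Q_i\big)\;-\;\sum_{j\ne i}v_j\eta_jQ_{ij}.
\]
Substitute \eqref{eq:second} and \eqref{eq:firstsharp}, and use $|u_j|\le\Delta\le\mu$ and $v_j\le\mu$. Including their signs, the three terms equal
\[
\frac{\avg{u^2}u_i}{d},\qquad \frac{v_iu_i}{d},\qquad -\frac{\avg{vu}}{d},
\]
each up to an error $O(\Delta\mu\tau/d)$. In the third term this error also covers the missing summand $v_i^2u_i/d^2$. Their sum is $(c_i+O(\Delta\mu\tau))/d$.

By Lemmas~\ref{lem:cp}(b) and~\ref{lem:b}(c), $d(1-\tau/2)\le\tilde h\le d/(1-\tau/2)$. As $|c_i|\le\Delta\mu$, we obtain
\[
\pi_i-p_i=\frac{v_i}{d^2}\big(c_i+O(\Delta\mu\tau)\big),
\]
which is \eqref{eq:exp}.

\paragraph{The optimal constant.}
We first show that $|c_i|\le1/(3\sqrt3)$ for all targets. Replacing $p$ by $1-p$ changes the sign of $c_i$, so an upper bound suffices.

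Let $P$ take the value $p_j$ with probability $v_j/d$. Write $x=p_i$, $a=\E[P]$ and $v(s)=s(1-s)$, and put
\[
\Phi(x,a)=\big(v(x)+v(a)\big)(x-a)=\tfrac12(x-a)\big(1-(x-a)^2-(x+a-1)^2\big).
\]
On $[0,1]^2$ we have $\Phi\le0$ when $x\le a$. Otherwise $\Phi\le\frac12\max_{s\ge0}s(1-s^2)=1/(3\sqrt3)$.

Using $\Var(P)=v(a)-\E[v(P)]$ and $v(P)-v(a)=(P-a)(1-P-a)$ respectively, we can write \eqref{eq:c} in two ways:
\begin{align}
c_i&=\Phi(x,a)-\E\big[v(P)(P+x-2a)\big]\label{eq:form1}\\
&=v(x)(x-a)+\E\big[(P-a)^2(P+x-1)\big].\label{eq:form2}
\end{align}
If $a\le x/2$, then \eqref{eq:form1} gives $c_i\le\Phi(x,a)$. Suppose instead that $a>x/2$. The difference
\[
(P-a)^2(P+x-1)-(P-a+x/2)^2(P-1)
\]
is affine in $P$, so its mean is its value at $P=a$, namely $x^2(1-a)/4$. The cubic being subtracted is nonpositive. Hence \eqref{eq:form2} gives
\[
c_i\le v(x)(x-a)+x^2(1-a)/4.
\]
The right side decreases in $a$ and equals $\Phi(x,x/2)$ at $a=x/2$. In both cases $c_i\le1/(3\sqrt3)$.

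To approach this value, take $x=\frac12+\frac1{2\sqrt3}$ and $a_0=1-x$. Use $\lfloor a_0n^2\rfloor$ targets equal to $1-1/n$, another $n^2-\lfloor a_0n^2\rfloor$ equal to $1/n$, and one target $p_i=x$. If necessary, add one more target in $(0,1)$ to make the sum an integer. As $n\to\infty$ we have $d\sim n$, $\E[P]\to a_0$ and $\E[v(P)]\to0$. By \eqref{eq:form1}, $c_i\to\Phi(x,a_0)=1/(3\sqrt3)$.

Since \eqref{eq:exp} gives $d^2(\pi_i-p_i)/v_i=c_i+O(1/d)$ uniformly, \eqref{eq:const} follows.

\subsection{Proof of Proposition~\ref{prop:corr}}

By \eqref{eq:cfacts}, $\sum_jp_j^*=K$ and $|p_j^*-p_j|\le v_j\tau^2\le v_j/4$. So $p^*$ satisfies Assumption~\ref{as:targets}.

Mark quantities computed from $p^*$ with a star. The ratios $p_j^*/p_j$ and $q_j^*/q_j$ lie in $[1-\tau^2,1+\tau^2]$. Hence $v_j$, $d$, $\mu$ and the weights $v_j/d$ all change by factors $1+O(\tau^2)$ that are bounded away from zero. Since $p_j$, $v_j$ and $|u_j|$ are at most $\mu$,
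\[
u_j^*-u_j=O(\mu\tau^2),\qquad v_j^*-v_j=O(\mu\tau^2),\qquad c_j^*-c_j=O(\mu^2\tau^2).
\]
As $|c_i|\le\mu^2$, it follows that $v_i^*c_i^*/(d^*)^2=v_ic_i/d^2+O(v_i\tau^4)$. Applying \eqref{eq:exp} to $p^*$ gives
\[
\pi_i^*=p_i^*+\frac{v_i^*c_i^*}{(d^*)^2}+O(v_i\tau^3)=p_i+O(v_i\tau^3).
\]

\subsection{Proof of Proposition~\ref{prop:bias}}

By \eqref{eq:error}, the bias is $\sum_iy_i(\pi_i-p_i)$. Proposition~\ref{prop:incl} bounds its absolute value by $\varepsilon\sum_i|\theta_i|q_i$, which gives the first bound.

Since $\sum_i(\pi_i-p_i)=0$, we may also center the $y_i$ at the midpoint of their range. The absolute bias is then at most
\[
\frac{L}{2\pmin}\,\varepsilon d=L(G-1)\min\{d,\mu/d\}\le L(G-1)\min\{1,\tau\}.
\]
If $\pmax\le1/2$, then $\Delta\le1/2$, and \eqref{eq:half} gives $\varepsilon\le4/K^2$ and $\tau\le8G/N$.

\subsection{Proof of Proposition~\ref{prop:lower}}

Use the subscripts $-$ and $+$ for the groups with the smaller and the larger target. Since $v_+\ge v_-$, $u_+\ge0$ and $u_+-u_-=\Delta$,
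\[
c_+-c_-=v_+u_+-v_-u_-+\avg{u^2}\Delta\ge v_-\Delta.
\]
By \eqref{eq:cfacts}, $v_+c_++v_-c_-=0$. Therefore
\[
-c_-=\frac{v_+}{v_++v_-}(c_+-c_-)\ge\frac{v_-\Delta}{2}\ge\frac{(G-1)\pmin^2}{4}.
\]
By \eqref{eq:exp}, the bias equals $\frac N2q_-\big(c_-/d^2+O(\tau^3)\big)$. The claim follows from $q_-\ge1/2$, $d\le K$, $\pmin=2K/(N(G+1))$ and $\tau\le8G/N$.

\subsection{Proof of Proposition~\ref{prop:hoeff}}

We use two published facts. First, Pareto sampling is strongly Rayleigh~\cite{bj}. This means that the polynomial $R(z)=\E[\prod_{i\in S}z_i]$ does not vanish when every $z_i$ has positive imaginary part. Second, under a strongly Rayleigh law any two distinct inclusion indicators have nonpositive covariance~\cite{bbl}.

\paragraph{Concentration.}
The following argument goes back to G\aa rding~\cite{garding}. Fix $z\in(0,\infty)^N$. The polynomial $t\mapsto R(z_1+t,\dots,z_N+t)$ is monic of degree $K$ and has positive coefficients. It has no roots in the upper half-plane, so it equals $\prod_{k=1}^K(t+\nu_k)$ with all $\nu_k>0$. Comparing the coefficients of $t^{K-1}$ gives $\sum_k\nu_k=\sum_i\pi_iz_i$. By the arithmetic--geometric mean inequality,
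\[
R(z)\le\Big(\sum_i\frac{\pi_i}{K}z_i\Big)^K.
\]
Take $z_i=e^{\lambda y_i}$ for real $\lambda$. Apply Hoeffding's lemma to the variable that equals $y_i$ with probability $\pi_i/K$, whose range is at most $L/\pmin=L\Gamma/K$. This gives
\begin{equation}
\label{eq:mgf}
\E\exp\big(\lambda(\htot-\E[\htot])\big)\le\exp\Big(\frac{\lambda^2L^2\Gamma^2}{8K}\Big).
\end{equation}
By Chernoff's method, the average of $m$ independent copies deviates from $\E[\htot]$ by more than $s$ with probability at most $2\exp(-2mKs^2/(L\Gamma)^2)$. Adding the bias from Proposition~\ref{prop:bias} proves \eqref{eq:hoeff}.

The corrected sampler is itself a Pareto sampler and uses the same $y_i$, so \eqref{eq:mgf} holds for it too. Its bias is at most $C'\tau^3\sum_i|\theta_i|$ by Proposition~\ref{prop:corr}.

\paragraph{Variance.}
Expanding \eqref{eq:mgf} at $\lambda=0$ gives $\Var(\htot)\le L^2\Gamma^2/(4K)$. The derivation of \eqref{eq:var} used only a fixed sample size and nonpositive covariances, so it applies to Pareto sampling as well. Hence
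\[
\Var(\htot)\le\frac{L^2}{2\pmin^2}\sum_i\pi_i(1-\pi_i)
\le\frac{L^2}{2\pmin^2}\sum_i\big(v_i+|\pi_i-p_i|\big)
\le L^2\,\frac{1+\varepsilon}{2}\,C_1,
\]
where the last step is Proposition~\ref{prop:incl}.

\end{document}
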